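# Sharp Batch Size Thresholds for Resampling-Free Stochastic Projection Contraction Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection contraction algorithm of Li, Cai and Han uses one batch for both prediction and correction, and scales the correction by an offset weight. We determine what tuning this weight and the step sizes can achieve when the expected operator is monotone but the samples need not be. For unconstrained $\sigma$-cocoercive problems with error bound constant $\gamma$ and multiplicative noise of variance $v$, the critical batch size is exactly $v/\gamma^2$. At or below it, no adaptive rule improves the dimension-free worst-case convergence exponent of the uncorrected step by more than a factor $1+\sigma^2\gamma^2$, provided the weights are nonnegative or the batch size is constant. For a constant batch size, further evaluations of the batch operator gain at most another factor $\pi^2/8$. Above the critical size, a linear rate independent of $\sigma$ is attainable. We also characterize the batch sizes for which deterministic, problem-independent parameters give almost sure convergence without cocoercivity. For nonnegative weights and monotone variational inequalities, the exact condition is that the sizes are unbounded. For signed weights and smooth unconstrained monotone problems, it is that they are not eventually constant. In the latter setting the sizes $1,2,1,2,\dots$ suffice, while no constant size does.

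**AMS subject classifications:** 90C15, 90C33, 65K15, 62L20

**Key words:** Stochastic variational inequality, resampling-free, offset weight, lower bound, critical batch size, harmonic measure.

## 1. Introduction

Let $\xi$ be a random variable, let $\Omega\subset\mathbb R^n$ be non-empty, closed and convex, and put $F(x)=\mathbb E[T(x,\xi)]$. The stochastic variational inequality (SVI) problem asks for $x^*\in\Omega$ such that

$$\langle x-x^*,F(x^*)\rangle\ge0,\qquad\forall x\in\Omega. \tag{1.1}$$

At iteration $k$, stochastic approximation methods replace $F$ by the average $\widehat T_k=N_k^{-1}\sum_{j=1}^{N_k}T(\cdot,\xi_j^k)$ over a batch of samples. The stochastic extra-gradient [11] and forward-backward-forward [2] algorithms draw a second batch for their correction step. Li, Cai and Han [13] dispense with it. With $\Pi$ the projection onto $\Omega$, their S-IPC algorithm has the form

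$$
\begin{aligned}
&\text{prediction:}&& z^k=\Pi\big(x^k-h_k\widehat T_k(x^k)\big),\\
&\text{correction:}&& x^{k+1}=x^k-\eta_kd^k,\qquad d^k=x^k-z^k-\beta_kh_k\big(\widehat T_k(x^k)-\widehat T_k(z^k)\big).
\end{aligned}\tag{1.2}
$$

They fix the offset weight $\beta_k\equiv\beta\in[0,1]$ and compute $h_k,\eta_k>0$ adaptively. They prove almost sure convergence when $F$ is cocoercive and $\sum_kN_k^{-1/2}<\infty$, without requiring monotone samples, and they propose dynamic selection of $\beta_k$ for future work. This raises two questions. How much can any selection rule gain? How far can cocoercivity and the growth of $N_k$ be relaxed together?

For $\Omega=\mathbb R^n$ and $\beta_k=1$, (1.2) is the same-sample extra-gradient method with two step sizes. Mishchenko *et al.* [15] analyze same-sample extra-gradient for monotone samples, and Gorbunov *et al.* [8] admit non-monotone samples that are outweighed by strongly monotone ones. Chae *et al.* [5] show non-convergence when the two step sizes have a fixed ratio. With resampling, Hsieh *et al.* [10] obtain convergence for unconstrained monotone problems at batch size one by putting the step sizes on different scales. The closest work is that of Yoon and Loizou [20, Theorem 4.2], who construct a monotone problem on which the step sizes of [10] diverge once the sample is reused. These negative results concern particular families of step sizes. They leave open whether other weights, adaptive rules or further evaluations of the batch would succeed.

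We obtain three results.

1. For unconstrained cocoercive problems with an error bound and multiplicative noise, we find the exact critical batch size. At or below it, $\beta=0$ is almost optimal in the worst case over all dimensions, even against rules that know the solution. This holds for nonnegative weights, and hence for S-IPC, and for real weights if the batch size is constant (Theorem 3.1). Above it, the correction removes the dependence on the cocoercivity constant (Theorem 3.3).

2. For a constant batch size at or below the critical one, the lower bound extends to any number of evaluations per batch, with the exponent multiplied by at most $\pi^2/8$ (Theorem 3.2).

3. For deterministic, problem-independent parameters, we give necessary and sufficient conditions on $\{N_k\}$ for almost sure convergence. With nonnegative weights on monotone SVIs, the condition is $\sup_kN_k=\infty$ (Theorem 4.1). With signed weights on smooth unconstrained monotone problems, it is that $\{N_k\}$ is not eventually constant (Theorem 4.2).

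The lower bounds concern schemes whose search directions are built from the current batch average. They do not cover regularization [12] or directions stored from earlier batches [16]. Our examples have non-monotone samples. The theory of [13] permits this, but its test problems have monotone samples, so its experiments do not conflict with our bounds.

Section 2 collects the tools and explains the construction. Section 3 treats cocoercive problems, Section 4 treats monotone problems, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Basic notions and properties

The batch sizes are deterministic, all samples are independent copies of $\xi$, and $\mathcal F^k$ is generated by the batches before iteration $k$. We write $\epsilon(x,\xi)=T(x,\xi)-F(x)$ and $\widehat\epsilon_k=\widehat T_k-F$. For a unit vector $u$, let $\ell_u(\xi)$ be the Lipschitz constant of $\langle u,\epsilon(\cdot,\xi)\rangle$. The index $k$ is dropped when we study one iteration.

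We call (1.1) a *monotone problem* if it satisfies the following.

**Assumption 2.1.** A solution exists and $F$ is monotone on $\mathbb R^n$. The map $T(\cdot,\xi)$ is $L(\xi)$-Lipschitz, $\Lambda:=(\mathbb E L(\xi)^4)^{1/4}<\infty$, and $\mathbb E\|T(0,\xi)\|^4<\infty$.

Then $F$ is $\Lambda$-Lipschitz. The operator $\widehat T$ is $\widehat L$-Lipschitz, where $\widehat L$ is the batch average of $L(\xi)$ and $\mathbb E\widehat L^4\le\Lambda^4$.

In (1.2) we allow $h_k>0$, $\eta_k\ge0$ and $\beta_k\in\mathbb R$. Parameters are *prescribed* if they are deterministic. They are *adaptive* if they are $\mathcal F^{k+1}$-measurable, with arbitrary dependence on the problem. Line searches are thus included.

For $\Omega=\mathbb R^n$, an *$s$-stage scheme* is any iteration

$$y_1=x^k,\qquad y_{l+1}\in x^k+\operatorname{span}\{\widehat T_k(y_1),\dots,\widehat T_k(y_l)\}\quad(1\le l\le s),\qquad x^{k+1}=y_{s+1}.$$

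Its parameters are the coefficients of these linear combinations. If $\widehat T_k(x)=A_kx$, induction gives

$$x^{k+1}=p_k(A_k)x^k,\qquad p_k\text{ a real polynomial},\quad\deg p_k\le s,\quad p_k(0)=1. \tag{2.1}$$

This polynomial viewpoint is standard; see [1] for games. Iteration (1.2) has two stages, with

$$p_k(\lambda)=1-a_k\lambda+b_k\lambda^2,\qquad a_k=\eta_kh_k,\quad b_k=\eta_k\beta_kh_k^2. \tag{2.2}$$

The residual $R(x,h)=\|x-\Pi(x-hF(x))\|$ is continuous and vanishes exactly at solutions. It satisfies $R(x,h)\ge hR(x,1)$ for $0<h\le1$ [7, Proposition 10.3.6].

**Lemma 2.1.** *Consider a monotone problem. Let $\{y^j\}$ be adapted to $\{\mathcal G^j\}$, and let $c_j\ge0$ be numbers with $\sum c_j=\infty$. Suppose that for each solution $x^*$ there are adapted $\alpha_j\ge0$, with $\sum\alpha_j<\infty$ a.s., such that for all $j$ beyond a deterministic index*

$$\mathbb E[\|y^{j+1}-x^*\|^2|\mathcal G^j]\le\|y^j-x^*\|^2-c_jR(y^j,1)^2+\alpha_j(1+\|y^j-x^*\|^2).$$

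*Then $y^j$ converges a.s. to a solution.*

*Proof.* By the Robbins–Siegmund theorem [18], a.s. $\|y^j-x^*\|$ converges and $\sum c_jR(y^j,1)^2<\infty$. Using a countable dense set of solutions, the first property holds a.s. for all solutions at once. The second yields a cluster point that is a solution. The distance to this point converges, and so it tends to zero. □

The next lemma bounds the bias caused by reusing the batch. Its last step is the leave-one-out argument of algorithmic stability [3].

**Lemma 2.2.** *For a monotone problem, take one step of (1.2) with $\beta=1$ and deterministic $x,h$. Put $r=x-z$ and $e=x-x^*=\|e\|u$, where $\|u\|=1$. Then*

$$\mathbb E\langle e,d\rangle\ge\mathbb E\big[(1-h\Lambda)\|r\|^2-h\langle r,\widehat\epsilon(x)\rangle\big]-\frac{h^2\|e\|}{N}\big(\mathbb E\ell_u^2\cdot\mathbb E\|\epsilon(x,\xi)\|^2\big)^{1/2}.$$

*Proof.* The vector $q=r-h\widehat T(x)$ is normal to $\Omega$ at $z$, and $d=q+hF(z)+h\widehat\epsilon(z)$. Monotonicity and (1.1) give $\langle z-x^*,q+hF(z)\rangle\ge0$. Since $q+hF(z)=r-h(F(x)-F(z))-h\widehat\epsilon(x)$, we obtain

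$$\langle e,d\rangle\ge(1-h\Lambda)\|r\|^2-h\langle r,\widehat\epsilon(x)\rangle+h\|e\|\langle u,\widehat\epsilon(z)\rangle.$$

The point $z_j=\Pi(x-h\widehat T(x)+h\epsilon(x,\xi_j)/N)$ is independent of $\xi_j$, so $\mathbb E\epsilon(z_j,\xi_j)=0$. Also $\|z-z_j\|\le h\|\epsilon(x,\xi_j)\|/N$. Hence

$$|\mathbb E\langle u,\epsilon(z,\xi_j)\rangle|\le\frac hN\mathbb E\big[\ell_u(\xi_j)\|\epsilon(x,\xi_j)\|\big].$$

Average over $j$ and apply the Cauchy–Schwarz inequality. □

### 2.2. Explanation of the threshold through harmonic measure

Identify $\mathbb C^m$ with $\mathbb R^{2m}$, with inner product $\operatorname{Re}\sum_j\bar x_jy_j$. Consider the planar operator $T(x,\xi)=(i\omega+\xi)x$, where $\xi$ is real and symmetric with variance $v$. Its mean is monotone. Planar operators of this type, with two-point noise, are used by Yoon and Loizou [20, Lemma 3.11] to exhibit instability. With $\lambda=i\omega+\widehat\xi$ and $\widehat\xi$ the batch average,

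$$\mathbb E|1-a\lambda+b\lambda^2|^2=1+2b\Big(\frac vN-\omega^2\Big)+a^2\mathbb E|\lambda|^2+b^2\mathbb E|\lambda|^4.$$

The correction gains $2b\omega^2$ from the rotation and loses $2bv/N$ through reuse. When $v=N\omega^2$, neither sign of $b$ helps.

To defeat all higher powers of $\lambda$ as well, we choose the noise so that $\widehat\xi\pm i\omega$ is distributed as the harmonic measure of the strip $|\operatorname{Im}\lambda|<\omega$ seen from the origin. This is possible for every $N$ because the hyperbolic secant law is infinitely divisible [9].

Let $w$ have density $\frac12\operatorname{sech}(\pi y/2)$, whose characteristic function is $\operatorname{sech}u$. Let $\Gamma_j,\Gamma_j'$ be independent gamma variables with shape $1/N$ and scale one, and set

$$w_N=N\sum_{j\ge1}\frac{2(\Gamma_j-\Gamma_j')}{\pi(2j-1)}. \tag{2.3}$$

The series converges in $L^2$. By the product formula for $\cosh$, its characteristic function is $(\operatorname{sech}Nu)^{1/N}$. Hence $w_N$ has a density, mean zero, variance $N$ and finite moments of all orders. The average of $N$ independent copies of $w_N$ has the law of $w$.

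**Lemma 2.3.** *Let $S$ be a uniform random sign independent of $w$.*

*(i) For every complex polynomial $p$ and real $y$, $\ |p(y)|^2\le e^{\pi^2y^2/16}\,\mathbb E|p(w+iS)|^2$.*

*(ii) For every real polynomial $p$ with $p(0)=1$, $\ \mathbb E\log|p(w+i)|\ge0$.*

*Proof.* The map $\psi(u)=\frac2\pi\log\frac{1+u}{1-u}$ sends the unit disc onto the strip $|\operatorname{Im}\lambda|<1$, and $\psi(\tanh(\pi y/4))=y$. For $\phi$ uniform on $(-\pi,\pi)$, the boundary value

$$\psi(e^{i\phi})=\tfrac2\pi\log|\cot(\phi/2)|+i\operatorname{sgn}\phi$$

has the law of $w+iS$. Since $|\psi(re^{i\phi})|\le1+|\psi(e^{i\phi})|$ for $0\le r<1$, the function $P=p\circ\psi$ belongs to the Hardy space $H^2$. Such functions satisfy $|P(u)|^2\le\|P\|_{H^2}^2/(1-|u|^2)$ and $\log|P(0)|\le\mathbb E\log|P(e^{i\phi})|$; see [6]. The first inequality and $\cosh^2a\le e^{a^2}$ give (i). The second gives (ii), because $|p(w+i)|=|p(w-i)|$ for real $p$. □

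## 3. The critical batch size for cocoercive problems

Fix $\sigma,\gamma,v>0$ with $\sigma\gamma<1$. Let $\mathcal C$ be the class of monotone problems, in any dimension, that satisfy the following.

**Assumption 3.1.**

(i) $\Omega=\mathbb R^n$, and $\langle x-y,F(x)-F(y)\rangle\ge\sigma\|F(x)-F(y)\|^2$ for all $x,y$.

(ii) $\|F(x)\|\ge\gamma\|x-x^*\|$ for all $x$, where $x^*$ is the solution.

(iii) $\mathbb E\|\epsilon(x,\xi)\|^2\le v\|x-x^*\|^2$ for all $x$, and $\mathbb E\ell_u^2\le v$ for all unit vectors $u$.

For linear noise $W(x-x^*)$, condition (iii) says that $\mathbb EW^\top W\preceq vI$ and $\mathbb EWW^\top\preceq vI$. Define

$$N_c=\frac v{\gamma^2},\qquad\mu=\sigma\gamma^2,\qquad\omega=\sqrt{\gamma^2-\mu^2},\qquad\delta_k=\frac v{N_k},\qquad t_k=\frac{\mu^2}{\omega^2+\delta_k}.$$

If $N_k\le N_c$, then $\delta_k\ge\gamma^2\ge\omega^2$ and $t_k\le\sigma^2\gamma^2$. All examples in this section have $F(x)=(\mu+i\omega)x$, which satisfies (i) and (ii) with $x^*=0$.

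Our benchmark is the uncorrected step. The estimate is of a standard type; compare [14].

**Proposition 3.1.** *Take $\beta_k=0$, $\eta_k=1$ and $h_k=\mu/(\gamma^2+\delta_k)$. For every problem in $\mathcal C$,*

$$\mathbb E\|x^K-x^*\|^2\le\|x^0-x^*\|^2\prod_{k<K}\frac1{1+t_k}.$$

*Proof.* Put $e=x-x^*$. Since $h\le\sigma$,

$$
\begin{aligned}
\mathbb E\|e-h\widehat T(x)\|^2&\le\|e\|^2-(2h\sigma-h^2)\|F(x)\|^2+h^2\delta\|e\|^2\\
&\le\big(1-2h\mu+h^2(\gamma^2+\delta)\big)\|e\|^2=\frac{\|e\|^2}{1+t}.
\end{aligned}
$$

Iterating proves the claim. □

We now show that choosing the weight dynamically can improve this very little.

**Theorem 3.1.** *Let $N_k\le N_c$ for $k<K$, and consider either of the following cases:*

*(a) $N_k\equiv N$, and the weights $\beta_k$ are arbitrary real numbers;*

*(b) the batch sizes may vary, and $\beta_k\ge0$.*

*There is an absolute constant $C$ with the following property. For each $m\ge1$, there is a linear problem in $\mathcal C$ on $\mathbb R^{2m}$, with $\Lambda\le\gamma+C\sqrt v$, on which (1.2) with any starting point and any adaptive parameters satisfies*

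$$\mathbb E\|x^K-x^*\|^2\ge\Big(1-\frac C{\sqrt m}\Big)_+^K\|x^0-x^*\|^2\prod_{k<K}\frac1{1+t_k+t_k^2}. \tag{3.1}$$

*With probability at least $1-2CK/\sqrt m$, the bound holds without the expectation and with $1/2$ in place of the first factor. The problem depends only on $\sigma,\gamma,v,m$ and, in case (a), on $N$.*

*Proof.* Let $H_1,H_2$ be independent $m\times m$ Hermitian matrices with density proportional to $\exp(-m\operatorname{Tr}H^2/2)$. Define

$$X=\cos\phi\,H_1+i\sin\phi\,H_2,\qquad T(x,X)=(\mu+i\omega)x+\sqrt v\,Xx,$$

where $\cos2\phi=N\omega^2/v$ in case (a), and $\phi=0$ in case (b). Write $X^\dagger$ for the conjugate transpose. Products of odd degree in $X,X^\dagger$ have mean zero, and Wick's formula gives

$$\mathbb EX^\dagger X=\mathbb EXX^\dagger=I,\qquad\mathbb EX^2=\cos2\phi\,I,\qquad\mathbb E(X^\dagger)^2X^2=(1+\cos^22\phi+m^{-2})I. \tag{3.2}$$

Each moment of the operator norm $\|H_j\|$ is bounded uniformly in $m$ [19, Section 2.3]. So the problem lies in $\mathcal C$ and satisfies the bound on $\Lambda$.

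Condition on $\mathcal F^k$, and write $x^k=\|x^k\|u$ with $\|u\|=1$. The batch matrix is $\mu I+\sqrt{\omega^2+\delta}\,Z$, where $Z$ has the law of $i\alpha I+\kappa X$ and

$$\alpha^2=\frac{\omega^2}{\omega^2+\delta}\le\kappa^2=\frac\delta{\omega^2+\delta}.$$

Expand the polynomial (2.2) as $p_k(\mu+\sqrt{\omega^2+\delta}\,\zeta)=c_0+c_1\zeta+c_2\zeta^2$. Then $c_2$ has the sign of $b_k$, and

$$c_0-c_1\sqrt t+c_2t=1,\qquad\|x^{k+1}\|^2=\|x^k\|^2\,c^\top Gc, \tag{3.3}$$

where $G_{jl}=\langle Z^ju,Z^lu\rangle$ for $0\le j,l\le2$. The vector $c$ may depend on the batch, so we bound $c^\top Gc$ uniformly in $c$.

Put $g=\kappa^2\cos2\phi-\alpha^2$. By (3.2),

$$\overline G:=\mathbb EG=\begin{pmatrix}1&0&g\\0&1&0\\g&0&g^2+4\alpha^2\kappa^2+\kappa^4(1+m^{-2})\end{pmatrix}.$$

In case (a), $g=0$. In case (b), $0\le g\le1$ and $c_2\ge0$. Thus $gc_2\ge0$ in both cases. Since $4\alpha^2\kappa^2+\kappa^4\ge(\alpha^2+\kappa^2)^2=1$,

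$$c^\top\overline Gc\ge(c_0+gc_2)^2+c_1^2+c_2^2\ge\|c\|^2/3. \tag{3.4}$$

The last inequality holds because the form in $(c_0,c_2)$ has determinant one and trace at most three. By (3.3), (3.4) and the Cauchy–Schwarz inequality,

$$1\le(c_0+gc_2)-c_1\sqrt t+c_2t\le\big((1+t+t^2)\,c^\top\overline Gc\big)^{1/2}.$$

Let $\Delta_k=\|G-\overline G\|$. Then (3.4) gives $c^\top Gc\ge(1-3\Delta_k)c^\top\overline Gc$, and consequently

$$\|x^{k+1}\|^2\ge\frac{(1-3\Delta_k)_+}{1+t_k+t_k^2}\|x^k\|^2. \tag{3.5}$$

It remains to bound $\Delta_k$. In Frobenius-orthonormal coordinates, $(H_1,H_2)$ is a Gaussian vector with covariance $I/m$. For $j+l\ge1$, the gradient of $G_{jl}$ in these coordinates has norm at most $(j+l)\|Z\|^{j+l-1}$. The Gaussian Poincaré inequality $\operatorname{Var}f\le m^{-1}\mathbb E\|\nabla f\|^2$ therefore gives $\mathbb E[3\Delta_k|\mathcal F^k]\le C/\sqrt m$. Taking conditional expectations in (3.5) proves (3.1). The probability bound follows from $\prod(1-3\Delta_k)_+\ge1-3\sum\Delta_k$ and Markov's inequality. □

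**Remark 3.1.** Bernoulli's inequality gives $1+t+t^2\le(1+t)^{1+t}$. Letting $m\to\infty$, we see that in cases (a) and (b) no rule multiplies the exponent $\sum_k\log(1+t_k)$ of Proposition 3.1 by more than $1+\sigma^2\gamma^2$ on all of $\mathcal C$. Case (b) covers S-IPC, with fixed or dynamically selected weights in $[0,1]$, until its batch size exceeds $N_c$.

Next we allow more evaluations on each batch.

**Theorem 3.2.** *Let $N_k\equiv N\le N_c$, so that $t_k\equiv t$.*

*(i) There is a planar problem in $\mathcal C$ on which, for every $s$, every $s$-stage scheme with prescribed parameters satisfies*

$$\mathbb E\|x^K-x^*\|^2\ge e^{-\pi^2tK/8}\|x^0-x^*\|^2\qquad\text{for all }K.$$

*(ii) Given $s$, $K$ and $\tau\in(0,1)$, there are a problem in $\mathcal C$ of sufficiently large dimension and a point $x^0\ne x^*$ such that, with probability at least $1-\tau$,*

$$\|x^K-x^*\|^2\ge(1-\tau)e^{-\pi^2tK/8}\|x^0-x^*\|^2$$

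*holds simultaneously for all choices of the parameters of an $s$-stage scheme. Here $\Lambda\le\gamma+C_{N,s}\sqrt v$, with $C_{N,s}$ depending only on $N$ and $s$.*

*Proof.* (i) Let $\nu$ be a standard circular complex Gaussian variable independent of $w_N$. Take

$$T(x,\xi)=(\mu+i\omega+\xi)x,\qquad\xi=\omega w_N+\sqrt{v-N\omega^2}\,\nu.$$

Then $\mathbb E|\xi|^2=v$, and the problem lies in $\mathcal C$. The batch operator is multiplication by a variable with the law of

$$\lambda=\mu+\omega(w+i)+\sqrt{B}\,\nu,\qquad B=\delta-\omega^2>0.$$

Since $\mathbb E\nu^j\bar\nu^l$ equals $j!$ for $j=l$ and zero otherwise, the Cauchy–Schwarz inequality gives $|P(y)|^2\le e^{y^2/B}\mathbb E|P(\sqrt B\nu)|^2$ for every polynomial $P$ and real $y$.

Put $A=16\omega^2/\pi^2$, $\mu_1=\mu A/(A+B)$ and $\mu_2=\mu-\mu_1$. Let $p$ be real with $p(0)=1$. Apply the last inequality at $y=-\mu_2$, and then Lemma 2.3(i) at $y=-\mu_1/\omega$ conditionally on $\nu$:

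$$1\le e^{\mu_2^2/B}\,\mathbb E|p(\mu_2+\sqrt B\nu)|^2\le e^{\mu_1^2/A+\mu_2^2/B}\,\mathbb E\big|p\big(\mu+\omega(w+iS)+\sqrt B\nu\big)\big|^2.$$

By conjugation symmetry we may replace $S$ by $1$. The exponent equals $\mu^2/(A+B)$, and $A+B\ge8(\omega^2+\delta)/\pi^2$. Therefore

$$\mathbb E|p(\lambda)|^2\ge e^{-\pi^2t/8}. \tag{3.6}$$

Now (i) follows from (2.1) and independence of the batches.

(ii) By Gauss quadrature, replace $w_N$, $\operatorname{Re}\nu$ and $\operatorname{Im}\nu$ by independent finitely supported variables with the same moments up to order $2s$. This preserves (3.6) for $\deg p\le s$, and gives $|\xi|\le C_{N,s}\sqrt v$. Take the direct sum of $m$ independent copies of this problem, with $x^0=m^{-1/2}(1,\dots,1)$. It belongs to $\mathcal C$.

Let $\lambda_{k,j}$ be the multiplier of coordinate $j$ at iteration $k$. On the finite-dimensional space of real polynomials in $K$ variables, of degree at most $s$ in each, define

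$$Q_m(P)=\frac1m\sum_{j=1}^m|P(\lambda_{0,j},\dots,\lambda_{K-1,j})|^2,\qquad Q(P)=\mathbb EQ_m(P).$$

Almost surely $Q_m$ vanishes on the kernel of $Q$. On the quotient by this kernel, $Q$ is positive definite, and the matrix of $Q_m$ converges to that of $Q$ by the law of large numbers. So, for large $m$, we have $Q_m\ge(1-\tau)Q$ with probability at least $1-\tau$.

On this event, take $P=p_0\otimes\cdots\otimes p_{K-1}$ with any polynomials as in (2.1). Then $Q_m(P)=\|x^K\|^2$, while $Q(P)\ge e^{-\pi^2tK/8}$ by (3.6). □

The obstruction disappears as soon as $N$ exceeds $N_c$.

**Theorem 3.3.** *Let $N_k\equiv N>N_c$ and $\chi=\gamma^2-v/N$. For a problem in $\mathcal C$, take $\beta_k=1$, $h_k=\chi/(4\gamma^2\Lambda)$ and $\eta_k=\chi/(8\Lambda^2)$. Then*

$$\mathbb E\|x^K-x^*\|^2\le\Big(1-\Big(\frac\chi{4\gamma\Lambda}\Big)^4\Big)^K\|x^0-x^*\|^2.$$

*Proof.* Here $r=h\widehat T(x)$ and $\mathbb E\|\widehat\epsilon(x)\|^2\le\delta\|e\|^2$. Lemma 2.2 yields

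$$
\begin{aligned}
\mathbb E\langle e,d\rangle&\ge h^2\big[(1-h\Lambda)\|F(x)\|^2-h\Lambda\delta\|e\|^2-\delta\|e\|^2\big]\\
&\ge h^2\big[\chi-h\Lambda(\gamma^2+\delta)\big]\|e\|^2\ge\tfrac12h^2\chi\|e\|^2.
\end{aligned}\tag{3.7}
$$

Assumption 3.1(iii) implies $T(x^*,\xi)=0$ a.s. Hence $\|d\|=h\|\widehat T(z)\|\le h\widehat L(1+h\widehat L)\|e\|$, and $\mathbb E\|d\|^2\le4h^2\Lambda^2\|e\|^2$. It follows that

$$\mathbb E\|e-\eta d\|^2\le(1-\eta h^2\chi+4\eta^2h^2\Lambda^2)\|e\|^2.$$

Substituting $h$ and $\eta$ proves the claim. □

**Remark 3.2.** For $N\le N_c$ we have $v/\mu^2\le N/t\le2v/\mu^2$. Thus, for every constant batch size $N\le N_c$ and every $s$, the optimal worst-case number of samples needed to reduce the mean square error by a factor $\tau\le1/2$ is

$$\Theta\Big(\frac{v}{\sigma^2\gamma^4}\log\frac1\tau\Big).$$

This diverges as $\sigma\to0$, although $\Lambda$ stays bounded in our examples. For $N>N_c$, the bound of Theorem 3.3 does not involve $\sigma$.

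The threshold is caused by reuse. If $d=h\widehat T(z)$ is computed from a fresh batch, the last term in the first line of (3.7) disappears. Small $h$ and $\eta$ then give a rate independent of $\sigma$ for every $N$, as in [10].

## 4. Sample rates for monotone problems

We now drop cocoercivity, the error bound and the requirement that the noise vanish at the solution. Given $\{N_k\}$, call a prescribed parameter sequence for (1.2) *universal* for a class of problems if $x^k$ converges a.s. to a solution for every problem in the class and every $x^0$.

**Theorem 4.1.** *A universal sequence with $\beta_k\ge0$ exists for the class of monotone problems if and only if $\sup_kN_k=\infty$. In that case, it suffices to take $\beta_k=1$ and*

$$h_k\to0,\qquad\eta_k\to0,\qquad\sum_k\eta_kh_k^2=\infty,\qquad\sum_k\frac{\eta_kh_k^2}{N_k}<\infty. \tag{4.1}$$

*Proof.* *Necessity.* Use $a_k,b_k\ge0$ from (2.2). For the noiseless operator $T(x)=ix$,

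$$\|x^{k+1}\|^2=\big((1-b_k)^2+a_k^2\big)\|x^k\|^2.$$

Every factor is positive, since $a_k=0$ implies $b_k=0$. Convergence to zero therefore forces $\sum b_k=\infty$.

Next take $T((y,u),\xi)=(\xi,\xi y)$ on $\mathbb R^2$, with $\xi$ standard normal, so that $F=0$. Then

$$y^{k+1}=y^k-a_k\widehat\xi_k,\qquad u^{k+1}-\tfrac12(y^{k+1})^2=u^k-\tfrac12(y^k)^2+\big(b_k-\tfrac12a_k^2\big)\widehat\xi_k^{\,2}.$$

Convergence of $y^k$ forces $\sum a_k^2/N_k<\infty$, and hence $\sum a_k^2\widehat\xi_k^{\,2}<\infty$ a.s. Convergence of $u^k$ then forces $\sum b_k\widehat\xi_k^{\,2}<\infty$ a.s. Since

$$\mathbb E\exp\Big(-\sum_kb_k\widehat\xi_k^{\,2}\Big)=\prod_k(1+2b_k/N_k)^{-1/2},$$

we get $\sum b_k/N_k<\infty$. Together with $\sum b_k=\infty$, this makes $\{N_k\}$ unbounded.

*Sufficiency.* To satisfy (4.1), choose $k_1<k_2<\cdots$ with $N_{k_j}\ge j$. Put $\eta_{k_j}=j^{-1/2}$ and $h_{k_j}=j^{-1/4}$, and put $\eta_k=h_k=2^{-k}$ elsewhere.

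Now assume (4.1), and fix a solution $x^*$. Let $\rho=1+\|e\|$ and $R=R(x,h)$, and let $C$ denote constants depending on the problem and $x^*$. Independence gives $(\mathbb E\|\widehat\epsilon(x)\|^4)^{1/2}\le C\rho^2/N$. Nonexpansiveness of $\Pi$ gives $|\|r\|-R|\le h\|\widehat\epsilon(x)\|$, and we have $\|d\|\le(1+h\widehat L)\|r\|$. For $h\Lambda\le1/4$, Lemma 2.2 and the Young and Cauchy–Schwarz inequalities yield

$$\mathbb E\langle e,d\rangle\ge\frac{R^2}4-\frac{Ch^2\rho^2}N,\qquad\mathbb E\|d\|^2\le C\Big(R^2+\frac{h^2\rho^2}N\Big).$$

For all large $k$, it follows that

$$\mathbb E\|e-\eta d\|^2\le\|e\|^2-\tfrac14\eta h^2R(x,1)^2+C\eta h^2\rho^2/N.$$

Lemma 2.1 completes the proof. □

Negative weights change the answer. Call a monotone problem *smooth* if $\Omega=\mathbb R^n$, the map $T(\cdot,\xi)$ is differentiable, both it and its Jacobian are $L(\xi)$-Lipschitz, and $L(\xi)$ and $\|T(0,\xi)\|$ have finite moments of all orders. To turn Lemma 2.3(ii) into an almost sure statement, we need one more estimate.

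**Lemma 4.1.** *For a nonzero real polynomial $p$ of degree at most $s$, put $Y_p=\log|p(w+i)|-\mathbb E\log|p(w+i)|$. Then $\mathbb E|Y_p|^3\le C_s\mathbb EY_p^2<\infty$, where $C_s$ depends only on $s$.*

*Proof.* Write $\zeta=w+i$ and $\|p\|^2=\mathbb E|p(\zeta)|^2$. The Carbery–Wright inequality [4, Theorem 8] states that a nonzero real polynomial $Q$ of degree at most $D$ in a log-concave random variable satisfies $\mathbb P(|Q|\le\tau\mathbb E|Q|)\le CD\tau^{1/D}$. The density of $w$ is log-concave. Apply this to $Q(y)=|p(y+i)|^2$, and use Markov's inequality for the upper tail, to get

$$\mathbb E\big|\log(|p(\zeta)|/\|p\|)\big|^6\le C_s. \tag{4.2}$$

The lemma is trivial for constant $p$. Suppose that $\mathbb E|Y_{p_l}|^3/\mathbb EY_{p_l}^2\to\infty$ along nonconstant polynomials $p_l$. Since $Y_p$ is invariant under scaling of $p$, we may assume $\|p_l\|=1$ and $p_l\to p$.

If $p$ is nonconstant, (4.2) gives $Y_{p_l}\to Y_p$ in $L^3$. As $\mathbb EY_p^2>0$, this is a contradiction.

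If $p$ is constant, rescale and pass to a subsequence so that

$$p_l=1+\tau_lq_l,\qquad q_l(0)=0,\quad\|q_l\|=1,\quad q_l\to q,\quad\tau_l\downarrow0.$$

Then $X_l=\tau_l^{-1}\log|p_l(\zeta)|\to\operatorname{Re}q(\zeta)$ a.s. On the event $|\tau_lq_l(\zeta)|\le1/2$, we have $|X_l|\le C_s(1+|\zeta|)^s$. The complementary event has probability $O(\tau_l^{12})$. By (4.2) and the Cauchy–Schwarz inequality, it contributes $O(\tau_l^3)$ to $\mathbb E|X_l|^3$. Hence $X_l\to\operatorname{Re}q(\zeta)$ in $L^3$.

The polynomial $y\mapsto\operatorname{Re}q(y+i)$ has the same leading term as $q$, so the limit has positive variance. The ratio is therefore $O(\tau_l)$, again a contradiction. □

**Theorem 4.2.** *A universal sequence with real weights exists for the class of smooth monotone problems if and only if $\{N_k\}$ is not eventually constant. More precisely:*

*(i) If $\{N_k\}$ is not eventually constant, there is a universal sequence with $\beta_k\in[-1,1]$.*

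*(ii) If $N_k=N$ for all large $k$, consider the planar problem $T(x,w_N)=(i+w_N)x$, whose only solution is $0$. For every fixed $s$ and every $x^0\ne0$, every $s$-stage scheme with prescribed parameters satisfies $\mathbb P(x^k\to0)=0$.*

*Proof.* (i) By Theorem 4.1, we may assume $N_k\le M$ for all $k$. The idea is to cancel the $1/N$ bias between two batch sizes, as in Quenouille's jackknife [17].

Choose an increasing sequence of disjoint pairs of consecutive iterations with unequal batch sizes, indexed by $j\ge3$. Put $\eta_k=0$ outside the pairs. In both iterations of pair $j$, use

$$h=\frac{j^{-1/4}}{\log j},\qquad a=\eta h=j^{-3/4}.$$

Give the larger batch the weight $1$, and the smaller batch the weight $-N_{\rm small}/N_{\rm large}$. Labeling the two iterations by $l=1,2$, we have

$$\frac{\beta_1}{N_1}+\frac{\beta_2}{N_2}=0,\qquad\theta:=\beta_1+\beta_2\in[1/M,1]. \tag{4.3}$$

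Iteration $l$ maps $y$ to $y-aD_l(y)$, where

$$D_l(y)=(1-\beta_l)\widehat T_l(y)+\beta_l\widehat T_l\big(y-h\widehat T_l(y)\big).$$

Let $x,x',x''$ be the iterates before, within and after the pair, and condition on the history before the pair. Fix a solution $x^*$, and put $e=x-x^*$ and $\rho=1+\|e\|$. Below, $O(\alpha)$ denotes a vector whose conditional $L^q$ norm is at most $C_q\alpha$ for every finite $q$, with constants independent of $j$ and $x$.

The map $D_l$ has Lipschitz constant at most $3\widehat L_l+\widehat L_l^2$, and $D_l(x)=O(\rho)$. Hence $x''=x-a(D_1(x)+D_2(x))+O(a^2\rho)$. With $\overline D=\mathbb E[D_1(x)+D_2(x)]$, this gives

$$\mathbb E\|x''-x^*\|^2\le\|e\|^2-2a\langle e,\overline D\rangle+Ca^2\rho^2. \tag{4.4}$$

We first bound the growth of the iterates. Since $\overline D=2F(x)+O(h\rho)$ and $\langle e,F(x)\rangle\ge0$, the right side of (4.4) is at most $\|e\|^2+C(a^2+ah)\rho^2$. Here $a^2=j^{-3/2}$ and $ah=1/(j\log j)$. Iterating, the value $\rho_j$ at the start of pair $j$ satisfies the unconditional bound

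$$\mathbb E\rho_j^2\le C(\log j)^C. \tag{4.5}$$

We next expand to one more order. Taylor's formula and independence within a batch give

$$D_l(x)=\widehat T_l(x)-\beta_lh\nabla\widehat T_l(x)\widehat T_l(x)+O(h^2\rho^2),$$

$$\mathbb E\big[\nabla\widehat T_l(x)\widehat T_l(x)\big]=\nabla F(x)F(x)+\frac1{N_l}\mathbb E\big[\nabla\epsilon(x,\xi)\epsilon(x,\xi)\big].$$

By (4.3), the terms containing $\epsilon$ cancel in $\overline D$. With $y=x-hF(x)$, we obtain

$$\overline D=(2-\theta)F(x)+\theta F(y)+O(h^2\rho^2). \tag{4.6}$$

Monotonicity gives

$$\langle e,F(y)\rangle\ge h\langle F(x),F(y)\rangle\ge h(1-h\Lambda)\|F(x)\|^2. \tag{4.7}$$

Combining (4.4), (4.6) and (4.7),

$$\mathbb E\|x''-x^*\|^2\le\|e\|^2-\frac{2ah}M\|F(x)\|^2+C(a^2+ah^2\rho)(1+\|e\|^2).$$

The sum of $ah$ over the pairs diverges. Since $ah^2\le j^{-5/4}$, (4.5) shows that the sum of $a^2+ah^2\rho_j$ is finite a.s. By Lemma 2.1, the iterates at the starts of the pairs converge a.s. to a solution. Finally, (4.5) gives $\sum_j\mathbb E\|x'-x\|^2<\infty$, so the intermediate iterates have the same limit.

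(ii) The problem is smooth and monotone. Suppose $N_k=N$ for $k\ge k_0$. Every batch average has a density, so $x^{k_0}\ne0$ a.s. For $k\ge k_0$, the batch multipliers are independent copies of $w+i$. By (2.1) and Lemma 2.3(ii),

$$\log\|x^K\|\ge\log\|x^{k_0}\|+U_K,\qquad U_K=\sum_{k_0\le k<K}Y_k,$$

where the $Y_k$ are independent and $Y_k$ has the law of $Y_{p_k}$.

If $\sum\mathbb EY_k^2<\infty$, then $U_K$ converges a.s. to a finite limit. Otherwise, Lemma 4.1 verifies Lyapunov's condition, and the central limit theorem gives $\mathbb P(U_K\ge0)\to1/2$. The event $\{U_K\to-\infty\}$ then has probability at most $1/2$. It is a tail event, so its probability is zero. In both cases $\mathbb P(x^k\to0)=0$. □

**Remark 4.1.** For the batch sizes $1,2,1,2,\dots$, the construction uses the weights $-\frac12,1,-\frac12,1,\dots$, and no iteration needs to be idle.

These weights also show why Theorem 3.1 is restricted to cases (a) and (b). For linear problems in $\mathcal C$, (4.6) has no remainder. With $h=1/(2\Lambda)$ and $a\Lambda\le1$, the same computation gives

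$$\mathbb E\|x''-x^*\|^2\le\Big(1-\frac{a\gamma^2}{4\Lambda}+Ca^2\Lambda^2\Big)\|e\|^2$$

with an absolute constant $C$. A small constant $a$ thus yields a linear rate independent of $\sigma$, however large $N_c$ is.

## 5. Conclusion

We have determined the limits of the resampling-free correction when only the expected operator is assumed monotone.

(i) Under Assumption 3.1 and with a constant batch size, the correction can remove the worst-case dependence on the cocoercivity constant exactly when $N>v/\gamma^2$. At or below this size, adaptive weights and additional stages improve the exponent by at most the factor $(1+\sigma^2\gamma^2)\pi^2/8$.

(ii) With prescribed parameters and nonnegative weights, convergence on all monotone SVIs is attainable exactly when the batch sizes are unbounded.

(iii) With prescribed parameters and signed weights, convergence on all smooth unconstrained monotone problems is attainable exactly when the batch size changes infinitely often.

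We do not know whether signed weights and bounded batches also suffice with constraints or with merely Lipschitz samples, nor whether the factor $\pi^2/8$ can be lowered.
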